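\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bC{\mathbb C}
\def\bZ{\mathbb Z}
\def\bE{\mathbb E}
\def\bO{\mathbb O}
\def\cB{{\cal B}}
\def\cE{{\cal E}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\br{{\bf r}}
\def\ve{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf Regularized Shannon Sampling Series with a Window of Fixed Shape: Beyond the Gaussian at Small Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian regularized Shannon series recovers a function of bandwidth $\delta<\pi$ from $2n$ samples with error $e^{-cn+o(n)}$, where $c=(\pi-\delta)/2$. Only the width of its window depends on $n$, whereas the faster formulas now known also change the shape. We ask whether the Gaussian is the best fixed shape. It is so when the widths are asymptotic to a multiple of $n^\gamma$, $0<\gamma<1$. In general it is not. With widths that are powers of $3$, one explicit positive window has a larger exponent $c$ for all $\delta\le e^{-20}$, and this exponent tends to infinity as $\delta\to0$. Our main result is that the best exponent over all bounded continuous even windows and all nondecreasing unbounded widths is
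$$
(\log 3+o(1))\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\quad\mbox{as }\delta\to0 .
$$
\end{abstract}

\section{Introduction}

A function of bandwidth $\delta<\pi$ is oversampled by the integers. Its values on $(0,1)$ can therefore be recovered with exponential accuracy from the nearest samples, provided that the sinc function in Shannon's series is damped by a window. To fix the notation, let $\sinc(x):=\sin(\pi x)/(\pi x)$ and $\hat f(\xi):=(2\pi)^{-1/2}\int_\bR f(x)e^{-ix\xi}dx$. For $0<\delta<\pi$, the {\it Paley-Wiener space} $\cB_\delta$ consists of the continuous $f\in L^2(\bR)$ with $\hat f=0$ outside $[-\delta,\delta]$, and carries the $L^2$ norm. By a {\it window} we mean a bounded, continuous and even function $w:\bR\to\bR$ with $w(0)=1$. For a {\it width} $r>0$, put
$$
(S^w_{n,r}f)(t):=\sum_{j=-n+1}^n f(j)\sinc(t-j)\,w\Big(\frac{t-j}{r}\Big),\qquad
\cE_\delta(w,n,r):=\sup_{\|f\|_{\cB_\delta}\le1}\ \sup_{t\in(0,1)}\big|f(t)-(S^w_{n,r}f)(t)\big| .
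$$
A sequence of widths $\br=(r_n)$ is {\it admissible} if it is nondecreasing and unbounded. The {\it exponent} of the resulting method is
$$
c_\delta(w,\br):=\liminf_{n\to\infty}\Big(-\frac1n\log\cE_\delta(w,n,r_n)\Big).
$$

Wei \cite{Wei} proposed the Gaussian $w(x)=e^{-x^2/2}$. With $r_n\sim\sqrt{n/(\pi-\delta)}$ it reaches the exponent $(\pi-\delta)/2$, see \cite{LinZhang,Micchelli,Qian}. For a range of bandwidths below $\pi/2$, Lin \cite{Lin} proved a lower error bound with the same exponent; see also \cite{ChenZhang19}. The hyper-Gaussian windows $e^{-x^{2m}}$ were studied in \cite{CWZ,YangZhang}, and Yang and Zhang \cite{YangZhang} observed that the exponents obtained for them decrease with $m$. Faster formulas are known. The sinh-type windows of Kircheis, Potts and Tasche \cite{KPT22,KPT24} reach $\pi-\delta$, and the kernels of Chen and Zhang \cite{ChenZhang26} exceed it. Huang and Zhang \cite{HuangZhang} showed that the best exponent over all recovery algorithms is $2\log\cot(\delta/4)$. All these faster methods need a new profile for each $n$.

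Lin's lower bound tests the Gaussian against its own dilates. Here we test it against the dilates of every other function: {\it if only the width may depend on $n$, is the Gaussian the best window?} Thus we study
$$
c^*(\delta):=\sup\big\{c_\delta(w,\br):\ w\mbox{ is a window and }\br\mbox{ is admissible}\big\}.
$$
The results above give $(\pi-\delta)/2\le c^*(\delta)\le2\log\cot(\delta/4)$, and we know of no earlier improvement of either side. As $\delta\to0$, the left side stays bounded and the right side grows like $2\log(1/\delta)$. Our main result shows that neither has the correct order.

\begin{theorem}\label{T1}
As $\delta\to0$,
$$
c^*(\delta)=(\log3+o(1))\,\frac{\log(1/\delta)}{\log\log(1/\delta)}.
$$
This asymptotic value is attained by Schwartz windows, depending on $\delta$ but not on $n$, with widths that are powers of $3$.
\end{theorem}

Hence a fixed shape can multiply the Gaussian exponent by an arbitrarily large factor. On the other hand, keeping the shape fixed with admissible widths divides the optimal recovery exponent by $(2+o(1))\log_3\log(1/\delta)$.

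The windows in Theorem \ref{T1} are not explicit and may change sign. The Gaussian is also beaten by one explicit positive window that does not depend on $\delta$. Let $\epsilon_{m,i}$ be independent random signs with mean zero, and set
\begin{equation}\label{w0}
X:=\sum_{m=0}^\infty\frac1{2\cdot3^m}\sum_{i=1}^{5^m}\epsilon_{m,i},\qquad
w_0(x):=|x|\int_\bR\frac{\bE\big[e^{y(X-|x|)}{\bf 1}_{X>|x|}\big]}{\bE\, e^{yX}}\,dy\quad(x\ne0),\qquad w_0(0):=1 .
\end{equation}

\begin{theorem}\label{T2}
The function $w_0$ is a positive window. Let $k\ge0$ be an integer and $0<\delta\le\exp(-20\cdot5^k)$. Put $r_n:=3^m$ when $5^m\le\frac8{25}(\frac35)^kn<5^{m+1}$, $m\in\bZ$. Then
$$
\cE_\delta(w_0,n,r_n)=O\Big(n\exp\big(-\tfrac85\,3^kn\big)\Big).
$$
\end{theorem}

Note that $8/5>\pi/2$. In both theorems the widths move by jumps. The usual choices instead follow a power law, and for these no shape improves on the Gaussian.

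\begin{theorem}\label{T3}
Let $0<\delta<\pi$ and $0<\gamma<1$, and let $\br$ be admissible with $r_n/n^\gamma$ tending to a finite positive limit. Put $\theta:=\max\{\gamma,1-\gamma\}$. Then every window $w$ satisfies
$$
c_\delta(w,\br)\le(\pi-\delta)\,\gamma^\gamma(1-\gamma)^{1-\gamma}\Big|\cos\frac{\pi}{2\theta}\Big|^\theta\le\frac{\pi-\delta}2 .
$$
The second inequality is strict unless $\gamma=1/2$.
\end{theorem}

For $\gamma=1-\frac1{2m}$, the middle expression is exactly the exponent obtained for $e^{-x^{2m}}$ in \cite[Theorem 4.4]{YangZhang}.

Let us explain where the number $3$ comes from. The aliasing error involves only the frequency bands $r[\pi l-\delta,\pi l+\delta]$ with $l$ odd. If $r_n$ follows a power law, these bands sweep out all high frequencies, and the uncertainty principles of Hardy and Morgan apply. If $r_n$ moves by jumps, the bands can remain thin, and $\hat w$ can be made small on them by zeros of high order, as in the Strang-Fix conditions \cite{StrangFix}. Jensen's formula limits the supply of such zeros, and the widths from a range of ratio about $\log(1/\delta)$ must share it. The cheapest arrangement is to triple the width, because an odd multiple of $3r$ is also an odd multiple of $r$.

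We should also state the limits of these results. The gain is proved only under very heavy oversampling, and we have not tried to optimize the threshold $e^{-20}$. We do not determine $c^*(\delta)$ for a fixed $\delta$. The upper bounds use the monotonicity of the widths, and we claim nothing for oscillating widths.

Section 2 contains the two constructions, and Section 3 contains the upper bounds for the exponent. In the last section the exponents are compared numerically.

\section{Proof of Theorem \ref{T2} and of the lower bound in Theorem \ref{T1}}

Throughout, $\bO$ is the set of odd integers and $\Lambda:=\log(1/\delta)$. The letter $C$ denotes absolute constants, and $C_\ve$ denotes constants depending only on $\ve$. Constants $C'$ may depend on all fixed data, including $\delta$ and the window. By Fourier inversion and the Cauchy-Schwarz inequality,
\begin{equation}\label{D}
\cE_\delta(w,n,r)=\sup_{t\in(0,1)}\frac{\|D(t,\cdot)\|_{L^2(-\delta,\delta)}}{\sqrt{2\pi}},\qquad
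D(t,\omega):=1-\sum_{j=-n+1}^n\sinc(t-j)\,w\Big(\frac{t-j}r\Big)e^{-i\omega(t-j)} .
\end{equation}
We begin with the usual splitting into aliasing and truncation errors. As Lin \cite{Lin} pointed out, all the aliased bands must be included.

\begin{lemma}\label{Lsplit}
Let $w$ be a window with $w(x)=O(x^{-2})$ at infinity, and let $H(\xi):=1-\frac2\pi\int_0^\infty w(x)\frac{\sin\xi x}{x}dx$. Then
\begin{equation}\label{split}
\cE_\delta(w,n,r)\le2\sum_{l\in\bO,\ l\ge1}\ \sup_{|\omega|\le\delta}\big|H(r(\pi l+\omega))\big|+2\sum_{j\ge n}\sup_{x\ge j}|w(x/r)| .
\end{equation}
\end{lemma}
\begin{proof}
It suffices to bound $|D|$. Extending the sum in (\ref{D}) to all $j\in\bZ$ changes $D$ by at most the second term in (\ref{split}). The new function is continuous and $1$-periodic in $t$, with $k$th Fourier coefficient
$$
{\bf 1}_{k=0}-\int_\bR\sinc(x)w(x/r)e^{-i(\omega+2\pi k)x}dx={\bf 1}_{k=0}-\tfrac12H\big(r(\omega+(2k-1)\pi)\big)+\tfrac12H\big(r(\omega+(2k+1)\pi)\big).
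$$
Since $H(-\xi)=2-H(\xi)$, the moduli of these coefficients add up to at most the first term in (\ref{split}).
\end{proof}

The window $w_0$ is designed so that $H$ vanishes at the positive zeros of the characteristic function of $X$. Formula (\ref{HF}) below is an instance of the interpolation of $\sgn\xi$ at the zeros of a Laguerre-P\'olya function, as used by Holt and Vaaler \cite{HoltVaaler}.

\medskip\noindent{\bf Proof of Theorem \ref{T2}:}
The series for $X$ converges because $\sum(5/9)^m<\infty$, and
$$
F(\xi):=\bE\,e^{i\xi X}=\prod_{m\ge0}\Big(\cos\frac{\xi}{2\cdot3^m}\Big)^{5^m},\qquad Z(y):=\bE\,e^{yX}=\prod_{m\ge0}\Big(\cosh\frac{y}{2\cdot3^m}\Big)^{5^m}.
$$
If $\pi3^{m-1}<|\xi|\le\pi3^m$, the $m$th factor gives $|F(\xi)|\le(\sqrt3/2)^{5^m}$. So $F$ decays at least exponentially, and $X$ has no atoms. Since $\sum(5/3)^m=\infty$, the symmetric variable $X$ is unbounded, and therefore $w_0>0$.

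For $x>0$, let $q(x,y)$ be the integrand in (\ref{w0}). We have $0\le q\le1/Z(y)$ for $y\le0$, and $0\le e^{-xy}-q\le1/Z(y)$ for $y\ge0$. As $1/Z$ is integrable, $|w_0(x)-1|\le Cx$, and $w_0$ is continuous on $(0,\infty)$ by dominated convergence. For $y_0>0$ and $y\le y_0$ we also have $q\le Z(y_0)e^{-xy_0}/Z(y)$. Using $q\le e^{-xy}$ for $y>y_0$, we get
\begin{equation}\label{tail0}
w_0(x)\le\big(1+CxZ(y_0)\big)e^{-xy_0},\qquad x,y_0>0 .
\end{equation}
Thus $w_0$ is a window and Lemma \ref{Lsplit} applies.

Let $\xi>0$. Fubini's theorem, justified by $|\sin\xi x|\le\xi x$, and symmetrization in $y$ give
$$
1-H(\xi)=\frac2\pi\int_\bR\bE\Big[{\bf 1}_{X>0}\int_0^X\cosh(y(X-x))\sin\xi x\,dx\Big]\frac{dy}{Z(y)} .
$$
The inner integral equals $\xi(\cosh yX-\cos\xi X)/(\xi^2+y^2)$. Since $Z\ge1$, it follows that
\begin{equation}\label{HF}
H(\xi)=\frac{F(\xi)}\pi\int_\bR\frac{\xi\,dy}{(\xi^2+y^2)Z(y)},\qquad|H(\xi)|\le|F(\xi)| .
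\end{equation}
Now let $r=r_n=3^m$ and $\xi=\pi l+\omega$, with $l$ odd and $|\omega|\le\delta$. Then $|\cos(3^j\xi/2)|\le3^j\delta/2$ for $j\ge0$. For large $m$ this yields
$$
|F(r\xi)|\le|F(\xi/3)|^{5^{m+1}}\prod_{j=0}^m(3^j\delta/2)^{5^{m-j}}\le|F(\xi/3)|\exp\big(-\tfrac54\Lambda5^m\big),
$$
where we used $\sum5^{-j}=\frac54$, $\sum j5^{-j}=\frac5{16}$ and $\frac5{16}\log3<\frac54\log2$. By hypothesis, $\frac54\Lambda5^m\ge25\cdot5^{m+k}>\frac853^kn$. Hence the first term in (\ref{split}) is $O(\exp(-\frac853^kn))$.

For the second term, take $y_0=4\cdot3^{m+k}$. From $\log\cosh x\le\min\{x,x^2/2\}$ we obtain
$$
\log Z(y_0)\le5^{m+k}\Big(2\sum_{j\ge0}(5/9)^j+2\sum_{j\ge1}(3/5)^j\Big)=\tfrac{15}2\,5^{m+k}\le\tfrac{12}5\,3^kn .
$$
By (\ref{tail0}), $w_0(x/r)\le Cx\exp(-\frac853^kx)$ for $x\ge n$. This completes the proof. \hfill$\Box$

\medskip
The product $F$ is wasteful, since it keeps the zeros belonging to each width at all frequencies. For the sharp constant we keep them only as far as they are needed. We prescribe the size of $H$ by a subharmonic function and then solve a $\bar\partial$-equation.

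Fix a sufficiently small $\ve>0$, and let $\delta$ be sufficiently small in terms of $\ve$. Put
$$
L:=\Lambda^{1+\ve},\qquad\eta:=\frac{\ve}{\log L},\qquad\rho:=1+\eta,\qquad\lambda:=\frac{2(1-5\ve)}{\log_3L}.
$$
Let $h_l:=\ve^2$ for $|l|\le\ve^{-4}$ and $h_l:=1/\ve$ otherwise, so that $\sum_{l\in\bO}(h_l+h_l^2)/l^2\le C\ve^2$. For $z=x+iy$ with $y\ge0$, define
$$
V(z):=\sum_{l\in\bO,\ |l|\le L}\log\Big|\frac{z-\pi l}{z-\pi l+ih_l}\Big|,\qquad g(x):=\sum_{l\in\bO,\ |l|\le L}\frac{h_l}{(x-\pi l)^2+h_l^2},
$$
$$
U(z):=V(z)-V(0)+g(0)y,\qquad u(z):=\re(-iz)^\rho+\lambda\sum_{m\ge0}3^{m\rho}U(z/3^m).
$$
Extend $V$, $U$ and $u$ evenly in $y$. They are also even in $x$, and every summand of $V$ is nonpositive.

\begin{lemma}\label{Lu}
The function $u$ is subharmonic in $\bC$. It satisfies $u(z)\ge\frac12|y|^\rho-C'$ for $|x|\le1$, and
\begin{equation}\label{uup}
u(z)\le(1+C\ve)|y|^\rho-\frac\eta4|z|^\rho+\lambda\sum_{m\ge0,\ 3^m<|z|}3^{m\rho}V(z/3^m),\qquad z\in\bC .
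\end{equation}
\end{lemma}
\begin{proof}
Let $y\ge0$. Away from the logarithmic poles, $\partial_yV(x+i0)=-g(x)$. So $U$ and its gradient vanish at $0$. For $|x|\le1$, the first and second derivatives of the $l$th summand of $V$ are $O(h_l/l^2)$. Moreover $|V(0)|+g(0)\le C\ve^2$. Therefore
\begin{equation}\label{Uloc}
|U(z)|\le C\ve^2\min\{|z|,|z|^2\},\qquad|g(x)-g(0)|\le C|x|\qquad(|x|\le1),
\end{equation}
and $U(z)\le V(z)+C\ve^2(1+y)$ for all $x$. Since $\rho<2$, the tails of the series for $u$ converge locally uniformly in $y\ge0$, together with their first derivatives. We shall use
$$
\sum_{3^m\ge|z|}3^{m(\rho-2)}|z|^2+\sum_{3^m<|z|}3^{m\rho}\le C|z|^\rho,\qquad\sum_{3^m<|z|}3^{m\eta}\le\frac{C|z|^\eta}\eta,\qquad\lambda\ve^2\le3\ve\eta .
$$
For $|x|\le1$ these estimates give $|u(z)-\re(-iz)^\rho|\le C\ve|z|^\rho$, which implies the lower bound.

For $|\vartheta|\le\pi/2$ we have $\cos\rho\vartheta\le\cos\vartheta-\eta\sin^2\vartheta\le(1+\eta)\cos\vartheta-\eta$. Hence $\re(-iz)^\rho\le(1+\eta)y|z|^\eta-\eta|z|^\rho$, and the same estimates give
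$$
u(z)\le(1+C\ve)y|z|^\eta-\frac\eta2|z|^\rho+\lambda\sum_{3^m<|z|}3^{m\rho}V(z/3^m).
$$
If $|z|\ge8y/\eta$, the first term is at most $\frac\eta4|z|^\rho$. Otherwise it is at most $(1+C\ve)(8/\eta)^\eta y^\rho$. Since $(8/\eta)^\eta\to1$ as $\delta\to0$, (\ref{uup}) follows.

Finally, $u$ is harmonic off $\bR$. Its distributional Laplacian consists of positive point masses at the poles and of a measure on $\bR$ whose density is twice
\begin{equation}\label{density}
\rho\cos(\pi\eta/2)|x|^\eta-\lambda\sum_{m\ge0}3^{m\eta}\big(g(x/3^m)-g(0)\big).
\end{equation}
By (\ref{Uloc}), the terms of the sum with $3^m\ge|x|$ contribute at most $C|x|^\eta$. Comparison with an integral shows that $\sum_{l\in\bO}h/((s-\pi l)^2+h^2)\le\frac12+\frac1h$ for $h>0$ and $s\in\bR$. Consequently $g\le C_\ve$ everywhere, and $g(s)\le\frac12+2\ve$ for $|s|\ge C_\ve$. Also $g(s)\le C_\ve L/s^2$ for $|s|\ge2\pi L$. So the terms with $3^m<|x|$ contribute at most $|x|^\eta\big((\frac12+2\ve)\log_3L+C_\ve\big)$. Thus (\ref{density}) is at least $|x|^\eta\big(1-(1-5\ve)(1+4\ve)-o(1)\big)$ as $\delta\to0$, and this is nonnegative.
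\end{proof}

\noindent{\bf Proof of the lower bound in Theorem \ref{T1}:}
Let $\chi(z)$ be a smooth, real and odd function of $x=\re z$ that equals $\sgn x$ for $|x|\ge1$. By Lemma \ref{Lu}, $u$ is subharmonic and $\int_\bC|\bar\partial\chi|^2e^{-2u}<\infty$. Under these conditions, H\"ormander's theorem \cite[Theorem 4.4.2]{Hormander} provides $\psi$ with
$$
\bar\partial\psi=\bar\partial\chi,\qquad\int_\bC|\psi|^2e^{-2u}(1+|z|^2)^{-2}<\infty .
$$
Then $G:=\chi-\psi$ is entire. Averaging over the symmetries $z\mapsto-z$ and $z\mapsto\bar z$ of $u$, we may assume that $G$ is odd, and real on $\bR$. Put $u^*(z):=\max_{|\zeta|\le1}u(z+\zeta)$. The mean value and Cauchy inequalities on unit discs give
\begin{equation}\label{G}
|G(z)-\chi(z)|+|G'(z)|\le C'(1+|z|^2)e^{u^*(z)}+C'{\bf 1}_{|x|\le2}.
\end{equation}
By (\ref{uup}), $G'$ decays exponentially in every horizontal strip, and $G(\pm\infty)=\pm1$. So
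$$
w(x):=\frac12\int_\bR G'(\xi)e^{i\xi x}d\xi
$$
is a Schwartz window, and $H=1-G$ by Fourier inversion. Moving the line of integration to height $y$, we get
\begin{equation}\label{tail}
|w(x)|\le C'\exp(Ay^\rho-xy),\qquad x,y>0,
\end{equation}
with $A=1+C\ve$. Let $B:=Ae^\ve/(1-\ve)$, and define
$$
r_n:=3^m\quad\mbox{for }B3^{m\rho}\le n<B3^{(m+1)\rho},\ m\in\bZ .
$$
Let $n$ be large and $r=r_n=3^m$. Take $y=Lr$ in (\ref{tail}) and note that $L^\rho=e^\ve L$. This gives $|w(x/r)|\le C'e^{-\ve Lx}\le C'e^{-\Lambda x}$ for $x\ge n$. So the second term in (\ref{split}) is $O(e^{-\Lambda n})$.

For the first term, let $z$ lie within distance $1$ of $r[\pi l-\delta,\pi l+\delta]$, where $l\ge1$ is odd. If $l>\ve L$, then (\ref{uup}) gives $u(z)\le C-\frac\eta4lr^\rho$. Since $\eta\ve L/4\ge\Lambda$, these $l$ contribute at most $\exp(-\Lambda r^\rho+o(n))$ in total, by (\ref{G}).

Now let $l\le\ve L$, and let $j$ be an integer with $0\le j\le\log_3(1/\ve)$. Then $3^jl$ is odd and at most $L$. Once $r\delta\ge1$, we have $|z/3^{m-j}-\pi3^jl|\le2\delta/\ve$. Keeping only the corresponding summand of $V$, we obtain $V(z/3^{m-j})\le\log(2\delta/\ve^3)\le-(1-\ve)\Lambda$. The sum of $3^{-j\rho}$ over these $j$ is at least $\frac32(1-C\ve)$. Hence, by (\ref{uup}),
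$$
u(z)\le C-(1-C\ve)\frac{3\Lambda r^\rho}{\log_3L}.
$$
Finally, $3r^\rho\ge(1-C\ve)n$ and $\log_3L=(1+\ve)\log_3\Lambda$. By (\ref{G}) and Lemma \ref{Lsplit}, we conclude that $c_\delta(w,\br)\ge(1-C\ve)\Lambda/\log_3\Lambda$. As $\ve$ is arbitrary, the lower bound follows. \hfill$\Box$

\section{Proof of the upper bound in Theorem \ref{T1} and of Theorem \ref{T3}}

For a general window, the aliasing and truncation errors may cancel, and $w$ is not assumed to decay. We therefore work with the truncated windows themselves. The first lemma shows that their Fourier transforms are small on the bands. The second will let us compare different truncations.

\begin{lemma}\label{Lband}
Let $w$ be a window, let $\br$ be admissible, and let $0<c<c_\delta(w,\br)$. Put $a_n:=n/r_n$. Then $\liminf a_n>0$. Moreover, if $k_n=o(n)$, then uniformly for $l\in\bO$, $|\omega|\le\delta$ and integers $0\le k\le k_n$,
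$$
\Big|\int_{-1}^1w(a_ny)\,y^ke^{-in(\pi l+\omega)y}dy\Big|\le e^{-cn+o(n)}.
$$
\end{lemma}
\begin{proof}
Let $t\in(0,1)$ and $P(\omega):=\int_0^\omega D(t,s)ds$, with $r=r_n$ in (\ref{D}). For large $n$ we have $|P|\le Ce^{-cn}$ on $[-\delta,\delta]$, and $|P|\le e^{5n}$ on the complex disc $|\omega|\le4$. Fix $0<c'<c$. By the two-constants theorem, $|P|\le Ce^{-c'n}$ on a complex neighbourhood of $[-\delta,\delta]$ that does not depend on $n$ or $t$. As $k=o(n)$, Cauchy's inequality gives $|P^{(k+2)}|\le Cn^{k+2}e^{-c'n}$ on $[-\delta,\delta]$ for large $n$. Now $|P^{(k+2)}(\omega)|=\pi^{-1}n^k\sin(\pi t)|T_k(t,\omega)|$, where
$$
T_k(t,\omega):=\sum_{j=-n+1}^n(-1)^jw\Big(\frac{t-j}{r_n}\Big)\Big(\frac{t-j}n\Big)^ke^{-i\omega(t-j)}.
$$
Hence $|T_k|\le C'\min\{n,\ n^2e^{-c'n}/\sin\pi t\}$, and so $\int_0^1|T_k|dt\le C'n^3e^{-c'n}$. For odd $l$, the integral in the lemma equals $n^{-1}\int_0^1T_k(t,\omega)e^{-i\pi lt}dt$. This proves the estimate.

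Next, $|T_0(\frac12,\omega)|=|p(e^{i\omega})|$ for a polynomial $p$ with $|p(0)|=|w((n-\frac12)/r_n)|$. This polynomial is $O(n)$ on the unit circle and exponentially small on a fixed arc. By the subharmonicity of $\log|p|$, we get $w((n-\frac12)/r_n)\to0$. Since $w$ is continuous with $w(0)=1$, it follows that $\liminf a_n>0$.
\end{proof}

\begin{lemma}\label{Lshort}
Fix $R\ge1$ and $\ell>0$. Let $N\to\infty$, $0<h=h_N\to0$ and $b\ge h$. Let $v$ vanish outside $\{y:b-h\le|y|\le b\}$ and satisfy $\|v\|_{L^1}\le e^{o(N)}$. Put $\Delta(z):=\int v(y)e^{-iNzy}dy$. Then, uniformly in $b$, in $|z|\le R$, and in intervals $I\subset[-R,R]$ of length at least $\ell$,
$$
|\Delta(z)|\le e^{Nb|\im z|+o(N)}\Big(\sup_I|\Delta|+e^{-\frac N2\sqrt{\log(1/h)}}\Big).
$$
\end{lemma}
\begin{proof}
Put
\begin{equation}\label{d}
d:=\big\lceil N/\sqrt{\log(1/h)}\,\big\rceil=o(N).
\end{equation}
Replace $e^{-iNzy}$ by its Taylor polynomial of degree $d-1$ at $y=b$ when $y>0$, and at $y=-b$ when $y<0$. This gives $P(z)=p(z)e^{-iNbz}+q(z)e^{iNbz}$, with polynomials $p,q$ of degree less than $d$, such that for $|z|\le R$
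$$
|\Delta(z)-P(z)|\le\|v\|_{L^1}e^{Nb|\im z|+NRh}(eNRh/d)^d\le e^{Nb|\im z|+o(N)}e^{-\frac N2\sqrt{\log(1/h)}}.
$$
Tur\'an's lemma (see \cite{Nazarov}) states that a linear combination $P$ of $m$ functions $e^{i\alpha x}$, $\alpha\in\bR$, satisfies $\sup_{I'}|P|\le(C|I'|/|I|)^{m-1}\sup_I|P|$ for all intervals $I\subset I'$. The constant does not depend on the frequencies. Letting them coalesce, we may apply the lemma to our $P$ with $m=2d$. Thus $|P(x)|\le(C'|x+i|)^{2d}\sup_I|P|$ on $\bR$. The functions $P(z)e^{\pm iNbz}(z\pm i)^{-2d}$ are bounded and holomorphic in the half-planes $\pm\im z>0$. By the maximum principle, $|P(z)|\le e^{Nb|\im z|+o(N)}\sup_I|P|$ for $|z|\le R$, and the lemma follows.
\end{proof}

The next lemma is the source of the constant $\log3$. It limits the number of zeros that two widths of ratio $x$ can share.

\begin{lemma}\label{Lthree}
Let $0<\ve\le10^{-3}$ and $x\ge1+2\ve$. Call an odd $l\ge1$ a hit if $\dist(lx,\bO)\le\ve$. There is $\beta\in[0,1]$ such that every interval $[0,Y]$ contains at most $\beta Y/2+1$ hits, and
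$$
\phi(x,\beta):=(x-1)\Big(1+\frac{1-\beta}x\Big)\ge(2-C\ve)\log_3x .
$$
\end{lemma}
\begin{proof}
If $x\ge3-\ve$, take $\beta=1$, noting that $(x-1)/\log_3x$ increases and equals $2$ at $x=3$. Let $x<3-\ve$. We have
$$
\phi(x,\tfrac16)=x-\frac1x-\frac16\Big(1-\frac1x\Big)\ge\frac{11}6\log x\ge2\log_3x .
$$
So we are done if any two hits differ by at least $12$. Otherwise let $2q_0\le10$ be the least difference of two hits. Then $\dist(q_0x,\bZ)\le\ve$. Hence there is a reduced fraction $p/q\in(1,3)$ with $q\le q_0$ and $\tau:=|qx-p|\le\ve$.

Suppose that $p+q$ is odd. Then $lp-l'q$ is odd for all odd $l,l'$, so every hit satisfies $\dist(l\tau,\bO)\le5\ve$. In particular $\tau>0$. Each odd integer is within $5\ve$ of $l\tau$ for at most $5\ve/\tau+1\le6\ve/\tau$ odd values of $l$. At most $2Y\tau$ odd integers lie in $[1,Y\tau+5\ve]$. So $[0,Y]$ contains at most $12\ve Y$ hits, and $\beta=\frac16$ works again.

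If $p$ and $q$ are both odd, then $q\in\{3,5\}$, and we take $\beta=1/q$. There are six cases:
$$
\begin{array}{c|cccccc}
p/q&5/3&7/3&7/5&9/5&11/5&13/5\\ \hline
\phi(p/q,1/q)&14/15&12/7&22/35&52/45&18/11&136/65\\
2\log_3(p/q)\mbox{, rounded up}&0.930&1.543&0.613&1.071&1.436&1.740
\end{array}
$$
In each case $\phi(p/q,1/q)>2\log_3(p/q)$. Replacing $p/q$ by $x$ changes both sides by $O(\ve)$.
\end{proof}

We now set up the proof of the upper bound. Fix a small $\ve\in(0,10^{-3}]$, and suppose that
$$
c_\delta(w,\br)>c:=\kappa\Lambda,\qquad\kappa:=K/\log_3\Lambda,\qquad1\le K\le2 .
$$
It suffices to show that $K\le1+C\ve$ whenever $\delta$ is small in terms of $\ve$ alone. Put
$$
R:=\Lambda^{1-\ve},\qquad M:=\Lambda^{1-2\ve},
$$
so that $M\log R=o(R)$ and $R\log R=o(c)$ as $\delta\to0$.

There is an infinite set $\cN$ of indices $N$, with numbers $1/N\le h=h_N\to0$, such that $a_n\ge(1-h)a_N$ for all $n\ge N$. Indeed, if $a_n\to\infty$, take the indices at which the minima $\min_{n\ge m}a_n$ are attained. Otherwise take a subsequence tending to $\liminf a_n$, which is positive by Lemma \ref{Lband}. For $N\in\cN$ and $n\ge N$, write
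$$
s_n:=\frac{r_n}{r_N}\ge1,\qquad b_n:=\frac{a_n}{a_N}=\frac n{Ns_n}\ge1-h .
$$
Below, $o(N)$ refers to $N\to\infty$ in $\cN$, with $\ve$, $\delta$, $w$ and $\br$ fixed. The key step is to collect in one function the zeros that are required by different widths.

\begin{lemma}\label{Lzeros}
For each $N\in\cN$, let $J$ be a set of indices $n\in[N,\Lambda N]$ with $s_n\le M$, and suppose that $|J|$ is bounded independently of $N$. For large $N$ there is an entire function $\Phi$ with the following properties.
\begin{enumerate}
\item[(i)] The number $\nu(T)$ of its zeros in $|z|\le T$, counted with multiplicity, satisfies
$$\int_0^{R-1}\frac{\nu(T)}{T+1}dT\le\frac2\pi NR+o(N).$$
\item[(ii)] If $n\in J$, $l\in\bO$ and $\pi|l|s_n\le R-1$, then $\Phi$ has at least $(1-\ve)\kappa n$ zeros in the disc $|z-\pi ls_n|<\ve/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\it Step 1: definition of $\Phi$.} If $b_n>1$, let $n'$ be the largest index in $[N,n)$ with $b_{n'}\le b_n$. Since the widths are nondecreasing,
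\begin{equation}\label{link}
b_{n'}\le b_n\le b_{n'+1}\le b_{n'}+1/N .
\end{equation}
Starting from each element of $J$, iterate $n\mapsto n'$ until an index $m$ with $b_m\le1$ is reached. Call a link $(n',n)$ in one of these chains {\it bad} if $s_n>(1+\delta/\pi)s_{n'}$. As $1\le s_n\le M$ along the chains, the number of bad links is bounded independently of $N$. Let $\Sigma\subset[1,\Lambda]$ consist of $1$ and the numbers $b_n$ of the bad links. With $d$ as in (\ref{d}), set
$$
Q(y):=\prod_{b\in\Sigma}\Big(1-\frac{y^2}{b^2}\Big)^d,\qquad\Phi_n(z):=\int_{-b_n}^{b_n}w(a_Ny)Q(y)e^{-iNzy}dy,\qquad\Phi:=\Phi_N .
$$
For $N\le n\le\Lambda N$, the polynomial $Q(b_ny)$ has degree $o(N)$, and the moduli of its coefficients add up to $e^{o(N)}$. So Lemma \ref{Lband} gives
\begin{equation}\label{small}
|\Phi_n|\le e^{-cn+o(N)}\quad\mbox{on }s_n[\pi l-\delta,\pi l+\delta],\ l\in\bO .
\end{equation}

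{\it Step 2: comparison.} We claim that for large $N$
\begin{equation}\label{close}
|\Phi_n(z)-\Phi(z)|\le e^{-cN/2},\qquad n\in J,\ |z|\le R,\ |\im z|\le1 .
\end{equation}
Consider first $\Phi_n-\Phi_{n'}$ for a bad link, or $\Phi-\Phi_m$ for the end of a chain. By (\ref{link}) and $b_m\ge1-h$, this is an integral over part of $\{b-h\le|y|\le b\}$ for some $b\in\Sigma$. There $|Q|\le(2h)^de^{o(N)}$ and $|e^{-iNzy}|\le e^{\Lambda N}$. Since $d\log(1/h)/N\to\infty$, the integral is at most $e^{-cN}$ in modulus.

For any other link, the interval $I=s_{n'}[\pi,\pi+\delta]\subset[-R,R]$ lies in the bands with $l=1$ of both $n$ and $n'$. By (\ref{link}), (\ref{small}) and Lemma \ref{Lshort},
$$
|\Phi_n(z)-\Phi_{n'}(z)|\le e^{-cn'+Nb_n+o(N)}\le e^{-(c-1)N+o(N)},
$$
because $Nb_n\le n'+1$. A chain has at most $\Lambda N$ links and $c>2$, so (\ref{close}) follows.

{\it Step 3: proof of (i).} Since $|Q|\le1$ on $[-1,1]$, we have $|\Phi(z)|\le C'e^{N|\im z|}$. Let $\tau:=\min\{N,r_N\}^{-1/4}$. Then $r_N\tau\to\infty$ and $d/(N\tau)^2\to0$. By dominated convergence,
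$$
\frac N{2\pi}\int_{-\tau}^\tau\Big(1-\frac{|z|}\tau\Big)\Phi(z)dz=\int_{-N\tau}^{N\tau}w\Big(\frac x{r_N\tau}\Big)Q\Big(\frac x{N\tau}\Big)\frac{1-\cos x}{\pi x^2}dx\longrightarrow1 .
$$
Hence $|\Phi(z_0)|\ge1/N$ for some $z_0\in[-1,1]$. Jensen's formula on $|z-z_0|\le R$ now gives (i).

{\it Step 4: proof of (ii).} We use the minimum modulus theorem \cite[Chapter I, Theorem 11]{Levin}. If $f$ is entire, $f(0)=1$, $R_1>0$ and $0<\vartheta\le1$, then
$$
\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\vartheta}\Big)\log\max_{|\zeta|\le2eR_1}|f(\zeta)|
$$
for $|z|\le R_1$, outside discs whose radii add up to at most $4\vartheta R_1$. Apply this to $\Phi(z_0+\cdot)/\Phi(z_0)$ with $R_1=R+1$. Outside discs of total radius at most $\ve/10$, we get
$$
\log|\Phi(z)|\ge-CNR\log(R/\ve)\ge-\ve cN/2,\qquad|z|\le R .
$$
Let $p=\pi ls_n$ be as in (ii). Some circle about $p$ with radius in $(\ve/4,\ve/2)$ avoids the exceptional discs. On it $|\Phi_n-\Phi|\le|\Phi|/2$, by (\ref{close}). By Rouch\'e's theorem, $\Phi$ and $\Phi_n$ have the same number $k$ of zeros inside.

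Write $\Phi_n=P\Psi$, where $P$ is the monic polynomial formed from these $k$ zeros of $\Phi_n$. Then $|\Psi|\ge\frac12e^{-\ve cN/2}\ve^{-k}$ on the circle, and hence inside it. The interval $[p-\delta,p+\delta]$ lies inside the circle, and by Chebyshev's theorem $|P|\ge(\delta/2)^k$ at one of its points. By (\ref{small}),
$$
\tfrac12e^{-\ve cN/2}\delta^k\le e^{-cn+o(N)} .
$$
Thus $k\Lambda\ge(1-\ve)cn$ for large $N$, which is (ii).
\end{proof}

\noindent{\bf Proof of the upper bound in Theorem \ref{T1}:}
We first show that $s_{\lfloor\Lambda N\rfloor}>M$ for all large $N\in\cN$. Otherwise, along a subsequence, Lemma \ref{Lzeros} applies with $J=\{\lfloor\Lambda N\rfloor\}$. Part (ii) gives $\nu(T)\ge cN/2$ for $T\ge4M$. This contradicts (i), because $M=o(R)$ and $R=o(c)$.

Next we select widths downwards, starting from $\sigma=M$. As long as $\sigma\ge1+2\ve$, take the largest $n\ge N$ with $s_n\le\sigma/(1+2\ve)$, and replace $\sigma$ by $s_n$. In increasing order, this produces
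$$
\sigma_1<\dots<\sigma_m<\sigma_{m+1}=M,\qquad\sigma_1<1+2\ve,\qquad\sigma_i=s_{n_i},\quad x_i:=\frac{\sigma_{i+1}}{\sigma_i}\ge1+2\ve\quad(1\le i\le m).
$$
Here $n_i\le\Lambda N$, and $m$ is bounded independently of $N$. By the maximality of $n_i$,
$$
n_i+1=Nb_{n_i+1}s_{n_i+1}\ge\frac{(1-h)N\sigma_{i+1}}{1+2\ve}.
$$
Apply Lemma \ref{Lzeros} with $J=\{n_1,\dots,n_m\}$, and put $\mu:=(1-4\ve)\kappa N$. Fix $0\le T\le R-1$, and let $Z_i:=\{p\in\pi\sigma_i\bO:|p|\le T-1\}$. The open disc of radius $\ve/2$ about any point of $Z_i$ contains at least $\mu\sigma_{i+1}$ zeros of $\Phi$.

Choose $\cP_m\subset\dots\subset\cP_1$ so that $\cP_i$ is a maximal $\ve$-separated subset of $Z_i\cup\dots\cup Z_m$. The discs about the points of $\cP_1$ are disjoint, and those about points of $\cP_i$ contain at least $\mu\sigma_{i+1}$ zeros each. Hence
$$
\nu(T)\ge\mu\sum_{i=1}^m(\sigma_{i+1}-\sigma_i)|\cP_i| .
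$$
By maximality, a $2\ve$-separated subset of $Z_i\cup\dots\cup Z_m$ has at most $|\cP_i|$ points. For $i<m$, one such subset consists of $Z_i$ and those $\pi l\sigma_{i+1}\in Z_{i+1}$ for which $|l|$ is not a hit for $x_i$. With $\beta_i$ from Lemma \ref{Lthree}, we obtain
$$
|\cP_i|\ge\frac T{\pi\sigma_i}\Big(1+\frac{1-\beta_i}{x_i}\Big)-5\quad(i<m),\qquad|\cP_m|\ge\frac T{\pi\sigma_m}-5 .
$$
Use Lemma \ref{Lthree} for $i<m$, and $x_m-1\ge2\log_3x_m-1$ for $i=m$. This gives
$$
\nu(T)\ge\mu\Big[\frac T\pi\Big((2-C\ve)\log_3\frac M{\sigma_1}-1\Big)-5M\Big].
$$
Insert this into (i) and let $N\to\infty$. Since $M\log R=o(R)$, we get $(1-C\ve)\kappa\log_3M\le1$ for small $\delta$. But $\kappa\log_3M=(1-2\ve)K$. Therefore $K\le1+C\ve$, and Theorem \ref{T1} is proved. \hfill$\Box$

\medskip
It remains to treat widths that follow a power law. We use the theorems of Hardy \cite{Hardy} and Morgan \cite{Morgan} in the following form. Let $p,q>1$ be conjugate exponents, let $s=\min\{p,q\}$, and let $a,b>0$. If $w\not\equiv0$, $w(x)=O(e^{-|ax|^q/q})$ and $\hat w(\xi)=O(e^{-|b\xi|^p/p})$, then $ab\le|\cos(\pi s/2)|^{1/s}$.

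\medskip\noindent{\bf Proof of Theorem \ref{T3}:}
Put $p=1/\gamma$ and $q=1/(1-\gamma)$. After dilating $w$, we may assume that $r_n\sim n^{1/p}$, so that $a_n\sim n^{1/q}$. Suppose that $0<c<c_\delta(w,\br)$, and let $F_n(\zeta):=\int_{-a_n}^{a_n}w(x)e^{-i\zeta x}dx$. By Lemma \ref{Lband}, $|F_n|\le e^{-cn+o(n)}$ on $r_n[\pi-\delta,\pi+\delta]$. Both $r_{n+1}/r_n$ and $a_{n+1}/a_n$ tend to $1$. So Lemma \ref{Lshort}, with $N=n$, $y=x/a_n$, $z=\zeta/r_n$ and $I=[\pi,\pi+\delta]$, shows that for each fixed $R\ge2\pi$
\begin{equation}\label{steps}
|F_{n+1}(\zeta)-F_n(\zeta)|\le\exp\big(-cn+n^{1/q}|\im\zeta|+o(n)\big),\qquad|\zeta|\le Rr_n .
\end{equation}
Hence $F_n$ converges locally uniformly to an even entire function $F$, which equals $\sqrt{2\pi}\,\hat w$ as a distribution. For large $\xi>0$, sum (\ref{steps}) from the largest $n$ with $(\pi-\delta)r_n\le\xi$. This gives
\begin{equation}\label{freq}
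|F(\xi)|\le\exp\Big(-(c-o(1))\Big(\frac{\xi}{\pi-\delta}\Big)^p\Big).
\end{equation}

For complex $\zeta$, sum (\ref{steps}) from the first $n$ with $|\zeta|\le Rr_n$. For that $n$, we have $\log|F_n(\zeta)|\le(R^{1-p}+o(1))|\zeta|^p$ by the trivial estimate. Young's inequality gives $n^{1/q}y-cn\le\sigma(c)y^p$ for $y\ge0$, where $\sigma(c):=(cq)^{1-p}/p$. Since $R$ is arbitrary, $F$ has finite type of order $p$, and its indicator in the direction $\vartheta$ is at most $\sigma(c)|\sin\vartheta|^p$. By (\ref{freq}), the indicator is negative at $0$ and $\pi$.

The indicator is continuous and bounds the growth of $F$ uniformly in the direction \cite[Chapter I]{Levin}. So for each $0<c'<c$ there is $\tau>0$ with $|F(\xi+iy)|\le C'\exp(\sigma(c')|y|^p-\tau|\xi|^p)$. Shifting the line in the inversion formula and optimizing over $y$, we obtain $|w(x)|\le C'e^{-c'|x|^q}$. Now apply the Hardy-Morgan theorem with $a=(c'q)^{1/q}$ and $b=(c'p)^{1/p}/(\pi-\delta)$. This yields the first inequality of the theorem.

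For the second, write the middle expression as $(\pi-\delta)\Gamma$, and put $x=1/\theta-1\in(0,1]$. Then
$$
-(1+x)\log(2\Gamma)=(1+x)\log\frac{1+x}2-x\log x-\log\sin\frac{\pi x}2 .
$$
This function and its derivative vanish at $x=1$. Its second derivative is at least $\frac1{x^2}-\frac1{x(1+x)}>0$. Hence $\Gamma<\frac12$ unless $x=1$, and the proof is complete. \hfill$\Box$

\section{Numerical comparison}

Table \ref{Tab} evaluates the exponents at the first four thresholds of Theorem \ref{T2}. The entries are values of the proved formulas, not the output of a simulation. The first two methods keep the shape fixed. The window $w_0$ passes the Gaussian in the first row, and passes the known bound for the sinh-type windows in the second.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$\log(1/\delta)$&Gaussian&$w_0$ (at least)&sinh-type (at least)&optimal recovery\\ \hline
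20&1.57&1.6&3.14&42.8\\ \hline
100&1.57&4.8&3.14&202.8\\ \hline
500&1.57&14.4&3.14&1002.8\\ \hline
2500&1.57&43.2&3.14&5002.8\\ \hline
\end{tabular}
\caption{Exponents of four reconstruction methods.}\label{Tab}
\end{table}

\end{document}
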